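# On the Exact Tower Height of Autoregressive Policy Gradient under Full State Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Large action spaces are usually handled by generating an action one bit or token at a time. This factorization was recently proposed as a route to explicit convergence rates for federated policy gradient. We determine its worst-case cost under the standard assumption that every state has positive initial probability. For every tree-structured softmax of depth $d\ge2$, the number of exact gradient steps needed to reach accuracy $\epsilon$ is a tower of exponentials of height
$$(1+o(1))\,(d-1)\,\frac{\log(1/\epsilon)}{\log(1/\gamma)} .$$
In other words, each step of value iteration costs $d-1$ exponentiations. The flat softmax is at worst doubly exponential, so it is the only tree with elementary complexity. Three actions suffice for the separation, and a single MDP defeats every non-flat encoding of its actions. The lower bound holds for any number of agents and local steps. For binary encodings it also holds for sampled gradients with slowly decreasing step sizes.

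## 1 Introduction

Global convergence guarantees for softmax policy gradient assume that the initial distribution covers all states (Agarwal et al., 2021; Mei et al., 2020a). The resulting rates contain a Łojasiewicz coefficient evaluated along the trajectory of the algorithm, and this coefficient is hard to bound.

To obtain an explicit coefficient in federated reinforcement learning (FRL), Labbi et al. (2025) generate each action as a sequence of bits. This reduces any action space to two actions, and lets a policy be executed with $\log_2|\mathcal A|$ operations. Their algorithm, `b-RS-FedPG`, adds entropy regularization at temperature $\lambda$ and a projection. Its guarantee degrades exponentially in $1/\lambda$ and gives no information at $\lambda=0$.

This leaves a basic question open: *once state coverage is granted, what does it cost to factorize the actions?* The question also concerns hierarchical softmax and token-level policies. These represent the same policies as the flat softmax, and only the gradient dynamics change.

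We answer it for every tree. Throughout, $\Gamma=1/(1-\gamma)$. Our contributions are the following.

- We prove an explicit upper bound for every tree and every MDP with full coverage. It has no trajectory-dependent constant.
- We prove a lower bound whose tower height has the same leading constant. It uses a uniform initial distribution and zero initial logits, and it does not depend on the number of agents or local steps.
- We construct one MDP, of size polynomial in $\Gamma$, on which every non-flat encoding keeps a constant error for a tower of $\Gamma$ exponentials.
- We show that the exponential dependence on $1/\lambda$ in the rate of `b-RS-FedPG` is necessary.

**Table 1:** Iteration complexity with a full-support initial distribution.

| Work | Parameterization | Upper bound | Lower bound |
|---|---|---|---|
| Mei et al. (2020a) | flat | $O(1/\epsilon)$, implicit constant | $\Omega(1/\epsilon)$ |
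| Li et al. (2023) | flat | none | $\lvert\mathcal S\rvert^{2^{\Omega(\Gamma)}}$ |
| Labbi et al. (2025) | bits, regularized | $e^{O(1/\lambda)}$ | none |
| This work | any tree, $d\ge2$ | tower of height $\sim(d-1)\log_{1/\gamma}(1/\epsilon)$ | same height |

Section 2 reviews related work and Section 3 defines the setting. The results are stated in Section 4 and proved in the appendices.

## 2 Related Work

**Policy Gradient Methods.** Agarwal et al. (2021) prove asymptotic convergence for the flat softmax. Mei et al. (2020a) obtain an $O(1/t)$ rate with an implicit constant, and Mei et al. (2020b) exhibit long plateaus under poor initialization. Monotone improvement for arbitrary step sizes appears in Liu et al. (2024), and Lemma 4.1 is its tree version. Labbi et al. (2026) obtain polynomial guarantees by replacing both the softmax and the entropy.

**Lower Bounds.** The closest result is the doubly exponential bound of Li et al. (2023) for the flat softmax. We borrow their architecture: a chain in which each state amplifies the delay of the previous one, replicated slow states that start the chain, and extra states that raise its visitation. Our amplification mechanism is different and needs a second decision within each action.

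Towers of exponentials are known for UCT on a deep chain explored from its root (Coquelin and Munos, 2007; Orseau and Munos, 2024). The idea that nested unfavored branches receive iterated-logarithmic attention comes from that work. There the height is bounded by the depth to be explored. Here it is unbounded even when every decision is at most one bit away from a start state.

**Factorized Actions.** Tree-structured softmax was popularized by Morin and Bengio (2005). It has been combined with policy gradient for recommendation (Chen et al., 2019) and text generation (Fan et al., 2020). Metz et al. (2017) and Majeed and Hutter (2021) split actions into sequential decisions. Our starting point is the bit-level analysis in the first version of Labbi et al. (2025).

## 3 Federated Policy Gradient with Tree Policies

**Problem setting.** We consider a finite MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P,\mathsf r,\rho)$ with $\gamma\in(0,1)$ and rewards in $[0,1]$, shared by $M$ agents. Identical agents satisfy every heterogeneity bound, so our lower bounds apply to every class of FRL instances defined by such a bound. For a policy $\pi_\theta$, let $V$ and $Q$ be its value functions, and set
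$$J(\theta)=\sum_s\rho(s)V(s),\qquad D(s)=\sum_{t\ge0}\gamma^t\,\mathbb P(S^t=s).$$
The optimal values are $V^\star$ and $J^\star$.

**A-1.** *The initial distribution satisfies $\rho_{\min}:=\min_s\rho(s)>0$.*

**Tree policies.** An *action tree* is a rooted tree whose leaves are the actions and whose internal nodes have at least two children. Let $d$ be its depth and $K$ its largest number of children. There is one logit $\theta(s,v)$ for each state $s$ and non-root node $v$. In state $s$, the policy walks down from the root, choosing each child by a softmax of the children's logits.

The flat softmax has $d=1$. The bit-level policy has $K=2$ and $d=\log_2|\mathcal A|$. A policy that emits $d$ tokens from a vocabulary of size $K$ is the complete $K$-ary tree.

Let $\pi(v|s)$ be the probability that the walk visits $v$, and let $Q(s,v)$ be the mean of $Q(s,a)$ given that visit. For a node $v$ with parent $w$, the policy gradient theorem gives
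$$\frac{\partial J}{\partial\theta(s,v)}=D(s)\,\pi(v|s)\,\big(Q(s,v)-Q(s,w)\big).\tag{1}$$

**Algorithm 1** (`FedPG` with a tree policy). Set $\theta^0=0$. In round $r=0,1,\dots$:

1. each agent starts from $\theta^r$ and takes $H$ ascent steps of size $\eta_r$;
2. the server sets $\theta^{r+1}$ to the average of the $M$ results.

The ascent direction is either the exact gradient (1), or the average over $B$ fresh trajectories of the REINFORCE estimator (Williams, 1992)
$$\sum_{t=0}^{T-1}\gamma^t\,\mathsf r(S^t,A^t)\sum_{l=0}^{t}\nabla\log\pi_\theta(A^l|S^l).\tag{2}$$
In both cases the logits of the children of each node always sum to zero.

We write $\exp^{(m)}$ for the $m$-fold exponential, and $\log^*x$ for the least $m$ with $\exp^{(m)}(1)\ge x$.

## 4 The Global Convergence Rate of Tree Policies

### 4.1 General framework

With exact gradients and a constant step size, $R$ rounds of Algorithm 1 are $RH$ steps of gradient ascent. These steps improve every node.

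**Lemma 4.1** (Improvement lemma)**.** *An exact gradient step of any size decreases none of the values $Q(s,v)$.*

By (1), each node runs on its own clock, which advances in proportion to the probability of reaching it. Both of our bounds compare the clock of a node with that of its parent.

### 4.2 Upper bound

**Theorem 4.2** (Convergence rate)**.** *Assume **A**-1. Let $\eta\le(1-\gamma)^2$ and $\epsilon\in(0,1]$, and set*
$$n=\Big\lceil\frac{\log(2\Gamma/\epsilon)}{\log(1/\gamma)}\Big\rceil,\qquad C_0=\frac{30\,dK^2\,\Gamma^4}{\epsilon\,\rho_{\min}} .$$
*After $t$ exact gradient steps, $\|V^\star-V\|_\infty\le\epsilon$ as soon as*
$$\eta t\ge C_0^{(3K)^n}\ \text{ if } d=1,\qquad\qquad \eta t\ge\exp^{((d-1)n)}\big(C_0^{4K}\big)\ \text{ if } d\ge2 .$$

The proof is in Appendix A. For $d=1$, the bound has the same doubly exponential form as the lower bound of Li et al. (2023).

### 4.3 Lower bound

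**Theorem 4.3** (Tower lower bound)**.** *Fix an action tree with $d\ge2$, an integer $n\ge1$, a base $L\ge1$ and a reward scale $\kappa\in(0,1]$. Set*
$$\alpha=\frac{\gamma^2}{20nK},\qquad\beta=\alpha^{8d}.$$
*There is an MDP with uniform initial distribution and at most $15L\beta^{-3}$ states with the following property. Run Algorithm 1 with any $M$ and $H$ in one of two regimes:*

- **(E)** *gradients are exact, and $\kappa\eta_rH\le\beta^3$ for all $r$;*
- **(S)** *$K=2$, gradients are sampled with any $B\ge1$ and $T\ge n+2$, and $\kappa\eta_rH\le\beta^3/\log(r+3)$ for all $r$.*

*Then*
$$J^\star-J(\theta^R)\ge\frac{\kappa\gamma^{n+1}}{24}\qquad\text{for all } R\le\exp^{((d-1)n)}(L).$$
*This holds surely in regime (E), and with probability at least $1-\beta$ in regime (S).*

The proof is in Appendix B. Choosing $\kappa=\beta^3$ covers all exact-gradient step sizes with $\eta_rH\le1$.

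**The mechanism.** Informally, take three actions. The first decision is between $c$ and the pair $\{a,b\}$, and the second is between $a$ and $b$. Suppose a downstream state stays unsolved until time $t$, and that $b$ is the best action until then. The second decision is reached constantly, and it drives the probability of $a$ down to about $1/t$.

When the downstream state is solved, $a$ becomes best and $c$ second best. The rewards are chosen so that the first decision switches to $c$ before the second has recovered. The second decision still needs about $t$ visits, but it now receives only about $\log t'$ visits by time $t'$. A delay $t$ has become a delay $e^{\Omega(t)}$, which is passed to the next state.

Theorems 4.2 and 4.3 together determine the height.

**Corollary 4.4** (Exact tower height)**.** *Fix an action tree with $d\ge2$, a discount $\gamma$ and a step size $\eta\le(1-\gamma)^2$. Let $\mathsf T(\epsilon)$ be the worst-case number of exact gradient steps needed to reach $J^\star-J\le\epsilon$, over MDPs with uniform initial distribution and at most $1/\epsilon$ states. Then*
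$$\lim_{\epsilon\to0}\frac{\log^*\mathsf T(\epsilon)}{\log(1/\epsilon)}=\frac{d-1}{\log(1/\gamma)} .$$

Choosing the tree after seeing the MDP does not remove the tower.

**Corollary 4.5** (Every encoding fails)**.** *Fix $\mathcal A$ with $|\mathcal A|\ge3$. There are constants $c,C>0$ such that, for every $\gamma\ge1/2$, one MDP with uniform initial distribution and at most $\Gamma^C$ states has the following property. For every action tree with $d\ge2$, every $M$ and $H$, and all step sizes with $\eta_rH\le\Gamma^{-C}$, Algorithm 1 with exact gradients satisfies*
$$J^\star-J(\theta^R)\ge c\qquad\text{for all }R\le\exp^{(\lceil\Gamma\rceil)}(1).$$

By Theorem 4.2, the flat softmax solves this same MDP in doubly exponential time.

### 4.4 Consequence for `b-RS-FedPG`

`b-RS-FedPG` maximizes $J_{\rm b}=J+\lambda\mathcal H$. Here $\mathcal H$ is the expected discounted sum of the entropies of the bit decisions, with weight $\gamma^{j/d}$ on the bit at depth $j$. After each round, the logits are projected onto an $\ell_\infty$ ball of radius at least $1/\lambda$.

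**Corollary 4.6** (Dependence on the temperature)**.** *For every $\gamma$ there is $c>0$ with the following property. For each $\lambda\in(0,c]$, there is a four-action MDP with uniform initial distribution and at most $1/(c\lambda)$ states on which `b-RS-FedPG`, with exact gradients and $\eta H\le1$, satisfies $J_{\rm b}^\star-J_{\rm b}(\theta^R)\ge c$ for all $R\le e^{c/\lambda}$.*

## 5 Conclusion

Full state coverage gives an elementary convergence time for the flat softmax and for no other action tree. Each additional level of the tree costs one exponentiation per step of value iteration, and more agents or local steps do not reduce this cost.

These are worst-case results for tabular logits. The upper bound requires exact gradients and identical agents. The sampled lower bound requires binary trees and step sizes that decrease at least like $1/\log r$. Sampled gradients with a constant step size remain open here, as does the behavior on random instances.

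## A Proof of the upper bound

### A.1 Proof of Lemma 4.1

For a policy $\pi$, define an operator $\mathcal B^\pi$ on functions $F(s,v)$. At an internal node, it averages $F$ over the children using their conditional probabilities $p_v$. At a leaf $a$, it returns $\mathsf r(s,a)+\gamma\sum_{s'}\mathsf P(s'|s,a)F(s',\mathrm{root})$. This operator is monotone, its $(d+1)$-th power is a $\gamma$-contraction, and its fixed point is $Q^\pi$.

Let $\pi'$ be the updated policy. By (1), the increment $\Delta\theta_v$ has the sign of $Q(s,v)-Q(s,w)$. Summing over the children of $w$,
$$\sum_vp_ve^{\Delta\theta_v}\big(Q(s,v)-Q(s,w)\big)\ge\sum_vp_v\big(Q(s,v)-Q(s,w)\big)=0 .$$
Hence $\mathcal B^{\pi'}Q^\pi\ge Q^\pi$. Iterating gives $Q^{\pi'}\ge Q^\pi$. □

### A.2 The clock of one node

Fix a state $s$ and omit it from the notation. Put $h_v=\eta D(s)\pi(v|s)\le\eta\Gamma$. For a child $v$ of $w$,
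$$\Delta\theta_v=h_v\big(Q(v)-Q(w)\big),\qquad|\Delta\theta_v|\le\Gamma h_v\le1 .$$
Let $Z=\sum_ve^{\theta_v}$, summed over the children of $w$. Since their logits sum to zero, $Z\ge1$. Define a nondecreasing sequence $U$, starting at $1$, by
$$\Delta U=2\Gamma h_w/Z=2\Gamma h_ve^{-\theta_v}.$$
The second expression is valid for every child $v$.

One step increases $e^{-\theta_v}$ by at most $2|\Delta\theta_v|e^{-\theta_v}\le\Delta U$. So $e^{-\theta_v}\le U$ for every child. The zero-sum property then gives $Z\le KU^{K-1}$. At time $t$ we therefore have
$$e^{-\theta_v}\le U\le1+2\Gamma^2\eta t,\qquad h_w\le KU^{K-1}\Delta U.\tag{3}$$

### A.3 Proof of Theorem 4.2

Set $\delta=\epsilon/(2d\Gamma)$. Fix a time $t$ and a number $\ell\ge\max(C_0,\eta t)$. Let $w_0,\dots,w_k$, with $k\le d$, be the path to an action that maximizes $Q(s,\cdot)$ at time $t$. Call this maximum $q$.

Let $t_j\in[t,\infty]$ be the first time from $t$ on at which $Q(w_j)\ge q-(k-j)\delta$. By Lemma 4.1, this inequality persists afterwards. Let $\sigma_j$ be the sum of $h_{w_j}$ over the times in $[t,t_j)$. Thus $\sigma_k=0$.

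**One level.** Suppose $\sigma_{j+1}<\infty$, and take $w=w_j$, $v=w_{j+1}$. At time $t$, (3) gives $e^{-\theta_v}\le U\le3\Gamma^2\ell$. Split $[t,t_j)$ at $t_{j+1}$.

- Up to time $t_{j+1}$, the logit $\theta_v$ falls by at most $\Gamma\sigma_{j+1}$. Hence $e^{-\theta_v}\le X:=3\Gamma^2\ell\,e^{\Gamma\sigma_{j+1}}$, and $U$ grows by at most $2\Gamma\sigma_{j+1}X$.
- On $[t_{j+1},t_j)$ we have $Q(v)-Q(w)\ge\delta$. Each step lowers $e^{-\theta_v}$ by at least $\delta h_ve^{-\theta_v}/2=\delta\Delta U/(4\Gamma)$. Hence $U$ grows by at most $4\Gamma X/\delta$.

Up to time $t_j$, it follows that
$$U\le X\big(1+2\Gamma\sigma_{j+1}+4\Gamma/\delta\big)\le\frac{15\Gamma^3\ell}{\delta}\,e^{2\Gamma\sigma_{j+1}}\le\ell^2e^{2\Gamma\sigma_{j+1}}.$$
By (3), $\sigma_j\le K\ell^{2K}e^{2K\Gamma\sigma_{j+1}}$. In terms of $Y_j=2K\Gamma\sigma_j/\rho_{\min}$, this gives
$$Y_k=0,\qquad Y_j\le\ell^{3K}e^{Y_{j+1}}.$$
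Since $h_{w_0}\ge\eta\rho_{\min}$, the time $t_0$ is finite and $\eta t_0\le\ell+Y_0/2$.

**One Bellman step.** If $d=1$, we obtain $\eta t_0\le\ell^{3K}$.

If $d\ge2$, let $f(x)=\exp(2x^{3K})$. We have $Y_{k-1}\le\ell^{3K}$. Whenever $Y_{j+1}\le x^{3K}$ with $x\ge\ell$, we have $Y_j\le f(x)$. Hence $Y_0\le f^{(d-1)}(\ell)$, and so $\eta t_0\le f^{(d-1)}(\ell)$.

These bounds do not depend on $s$. From the largest $t_0$ over all states onwards, $V$ dominates the Bellman update of its value at time $t$, minus $d\delta$.

**Conclusion.** Apply this argument $n$ times, starting from $t=0$ and $\ell=C_0$. The error is then at most $\gamma^n\Gamma+d\delta\Gamma\le\epsilon$, and it stays so by Lemma 4.1. This proves the case $d=1$.

For $d\ge2$, note that $7Kf(x)^{3K}\le\exp(7Kx^{3K})$ for $x\ge C_0$. By induction,
$$f^{(m)}(C_0)\le\exp^{(m)}(7KC_0^{3K})\le\exp^{(m)}(C_0^{4K}).$$
Take $m=(d-1)n$. □

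## B Proof of the lower bound

### B.1 The instance

Fix a path $w_0,\dots,w_d$ from the root to a deepest leaf, called the *spine*. An action has *type* $j<d$ if its path leaves the spine at $w_j$. The action $w_d$ has type $d$.

For use in Corollary 4.5, we allow the instance to be one of $W\ge1$ disjoint components of equal size, with $\rho$ uniform on their union. Let $N\ge4WL\beta^{-3}$ be an integer. Theorem 4.3 is the case $W=1$, $N=\lceil4L\beta^{-3}\rceil$.

There are $N$ *start* states, $N$ *seed* states, chain states $s_1,\dots,s_n$, and two states $\top$ and $\bot$. This makes at most $3N$ states. "Moving to $s_0$" means moving to a uniformly random seed, and $V(s_0)$ denotes the mean value of the seeds. Set
$$u_i=\tfrac58+5i\alpha\le\tfrac34,\qquad b_i=u_{i-1}+2\alpha,\qquad\kappa_i=\kappa\gamma^i .$$
Unspecified rewards are zero, and unspecified transition mass goes to the absorbing state $\bot$.

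- At $\top$, every action earns $\kappa$.
- At a seed, every action of type at least $1$ earns $\kappa$.
- A start state moves to $s_n$ with probability $1/2$, and otherwise to a uniformly random chain state.
- At $s_i$, the action of type $d$ moves to $s_{i-1}$.
- At $s_i$, an action of type $d-1$ moves to $\top$ with probability $\gamma^{i-1}b_i$.
- At $s_i$, an action of type $j\le d-2$ moves to $s_{i-1}$ with probability $\alpha$, and to $\top$ with probability $\gamma^{i-1}\big[(1-\alpha)b_i+\alpha^2+(d-2-j)\beta\big]$.

A trajectory visits each state other than $\bot$ at most once. It collects at most one reward, no later than time $n+1$. So the estimator (2) is unbiased for $T\ge n+2$, and each of its coordinates is at most $\kappa$ in absolute value. For every policy,
$$\frac{\gamma}{6nW}\le D(s_i)\le\frac1W.\tag{4}$$

Let $y_i=V(s_i)/\kappa_i$. At $s_i$, write $y=y_{i-1}$ and $b=b_i$. An action of type $j$ has value $\kappa_iq_j$, where
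$$q_d=y,\qquad q_{d-1}=b,\qquad q_j=b+\alpha(y-b)+\alpha^2+(d-2-j)\beta\quad(j\le d-2).\tag{5}$$
By induction, $y_i\in[0,1]$ and $V^\star(s_i)=\kappa_i$. Moreover $q_j\le b+2\alpha=u_i-\alpha$ for all $j<d$.

Let $R_i$ be the first round at which $y_i>u_i$. At that round we must have $y_{i-1}>u_i$, and the action $w_d$ must have probability above $\alpha$. Thus
$$R_i\ge R_{i-1},\qquad\pi(w_d|s_i)>\alpha\ \text{ at round }R_i.\tag{6}$$

### B.2 An approximate first integral

Fix $i$ and work at $s_i$. For $j<d$, let $p_j$ be the probability of stepping from $w_j$ to $w_{j+1}$, and let $x_j=\log(p_j/(1-p_j))$. Let $K_j$ be the number of children of $w_j$, and put $\nu_j=K_j/(K_j-1)\in(1,2]$.

The off-spine children of $w_j$ always have equal logits. In regime (E) this follows from (1), because they have equal values. In regime (S) there is only one such child. Since the logits sum to zero,
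$$x_j=\nu_j\,\theta(s_i,w_{j+1})-\log(K_j-1).$$
In particular $x_j^0\in[-\log K,0]$.

Put $a_r=\kappa\eta_rH\le\beta^3$. At the iterate $\theta^r$, define
$$h_j^r=a_r\gamma^iD(s_i)\,\pi(w_j|s_i),\qquad A_j^r=\frac{Q(s_i,w_{j+1})}{\kappa_i}-q_j\in[-1,1].$$
The clock of $w_j$ is $\tau_j^R=\sum_{r<R}h_j^r$. An *edge* at level $j$ is one of the two triples
$$(z,h,A)=(x_j,\;h_{j+1},\;A_j)\qquad\text{or}\qquad(z,h,A)=(-x_j,\;h_j-h_{j+1},\;-A_j).$$
Its clock is $\sigma^R=\sum_{r<R}h^r$. Let $\psi(z)=z+e^z$.

**Lemma B.1.** *Surely in regime (E), and with probability at least $1-\beta$ in regime (S), every edge of every chain state satisfies, for all $R$,*
$$\Big|\psi(z^R)-\psi(z^0)-\nu_j\sum_{r<R}h^rA^r\Big|\le\frac\beta2\,(1+\sigma^R).\tag{7}$$
*Whenever (7) holds at round $R$, we also have*
$$1+e^{z^R}\le2K(1+\sigma^R).\tag{8}$$

*Proof.* Inequality (8) is trivial if $z^R<0$. Otherwise it follows from (7), using $e^z\le\psi(z)$, $\psi(z^0)\le2K-3$ and $\nu_j|A|\le2$.

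**One round.** Fix $r$ and write $a=a_r$. Expectations are conditional on the earlier rounds. Set
$$\xi=z^{r+1}-z^r,\qquad p=\frac{1}{1+e^{-z^r}},\qquad\chi=h_j^r\,p(1-p).$$
Then $\chi/(1-p)=h^r$.

During the round, every local logit stays within $a$ of its starting value. Each conditional probability in the tree therefore changes by a factor in $[e^{-2a},e^{2a}]$.

Consider the coordinate $\theta(s_i,w_{j+1})$ of (2). Its positive and negative parts have means
$$F_+=D(s_i)\pi(w_j|s_i)\,p_j(1-p_j)\,Q(s_i,w_{j+1}),\qquad F_-=D(s_i)\pi(w_j|s_i)\,p_j(1-p_j)\,\kappa_iq_j ,$$
and the exact derivative is $F_+-F_-$. Both are polynomials in the conditional probabilities, with nonnegative coefficients and degree at most $2dn$. Their relative change during the round is thus at most $5dna$.

At $\theta^r$ we have $\eta_rHF_\pm\le\chi$. Summing over the local steps and averaging over the agents gives
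$$|\xi|\le2a,\qquad\mathbb E|\xi|\le5\chi,\qquad|\mathbb E\xi-\nu_j\chi A^r|\le20\,dn\,a\,\chi.\tag{9}$$

The increment $Y_r=\psi(z^{r+1})-\psi(z^r)$ equals
$$Y_r=\frac{\xi}{1-p}+e^{z^r}\big(e^\xi-1-\xi\big).$$
The last term lies in $[0,\,2a|\xi|/(1-p)]$. Therefore
$$|\mathbb EY_r-\nu_jh^rA^r|\le25\,dn\,a\,h^r\le\frac\beta4h^r.\tag{10}$$
In regime (E), summing (10) proves (7).

**Sampling noise.** Now $K=2$. We have $|Y_r|\le2|\xi|/(1-p)$, so $\mathbb E|Y_r|\le10h^r$. As long as (7) has not failed, (8) gives
$$|Y_r|\le16\,a_r(1+\sigma^r),\qquad\mathbb EY_r^2\le160\,a_r(1+\sigma^r)\,h^r .$$

For $m\ge1$, let $\mathcal M_m$ be the martingale that sums $Y_r-\mathbb EY_r$ over the rounds at which (7) has not yet failed and $1+\sigma^r\le2^m$. Since $\sigma^r\le r$ and $u/\log(u+2)$ is increasing, these rounds satisfy
$$a_r(1+\sigma^r)\le1.5\,\beta^3\,2^m/m .$$
Their values $h^r$ sum to at most $2^m$. So $\mathcal M_m$ has increments bounded by $c_m=48\beta^32^m/m$, and total conditional variance at most $v_m=240\beta^34^m/m$.

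Freedman's inequality (Freedman, 1975) states that such a martingale satisfies
$$\mathbb P\big(\sup|\mathcal M_m|\ge x\big)\le2\exp\Big(-\frac{x^2}{2v_m+2c_mx/3}\Big).$$
Suppose (7) first fails at round $R$, and choose $m\ge1$ with $2^{m-1}\le1+\sigma^R\le2^m$. By (10), $|\mathcal M_m|\ge\beta2^m/8$ at that round. This has probability at most $2\exp(-10^{-5}m/\beta)$.

Sum over $m$ and over the $2dn$ edges. The failure probability is at most $8dn\exp(-10^{-5}/\beta)$. This is at most $\beta$, because $\beta\le40^{-16}$ and $8dn\le1/\beta$. □

### B.3 Each chain state adds $d-1$ exponentials

From now on, assume the conclusion of Lemma B.1. The rest of the argument is deterministic. Define
$$t_i=\frac{\gamma^i}{W}\sum_{r<R_i}a_r .$$

**Lemma B.2.** *Let $i\ge1$ and $R_i<\infty$. If $t_{i-1}\ge\beta^{-3}\ell$ for some $\ell\ge1$, then $t_i\ge\beta^{-3}\exp^{(d-1)}(\ell)$.*

*Proof.* At a round $R$, write
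$$\tau=\tau_{d-1}^R,\qquad G_j=\sum_{r<R}h^r_{j+1}A^r_j,\qquad I=\sum_{r<R}h^r_{d-1}(y^r-b).$$
For $j\le d-2$ we have $A_j=p_{j+1}A_{j+1}-(q_j-q_{j+1})$. Multiply by $h_{j+1}$, sum over the rounds and use (5). This gives the exact identity
$$G_j=G_{d-1}-\alpha I-\alpha^2\tau-\beta\sum_{l=j+1}^{d-2}\tau_l\qquad(j\le d-2).\tag{11}$$
It is analogous to the balancedness laws of deep networks (Du et al., 2018).

Lemma B.1 gives
$$\big|\psi(x_j)-\psi(x_j^0)-\nu_jG_j\big|\le\frac\beta2(1+\tau_{j+1}),\qquad e^{|x_j|}\le2K(1+\tau_j).\tag{12}$$
Let $\phi(x)=\psi(x)-\psi(-x)$, which is increasing. Subtracting (7) for the two edges at level $d-1$ gives
$$\big|\phi(x_{d-1})-\phi(x_{d-1}^0)-\nu_{d-1}I\big|\le\beta(1+\tau).\tag{13}$$
We also use $-\log K\le\psi(x_j^0)\le1$, $\phi(x^0_{d-1})\le0$ and $\phi(\log\alpha)\ge-3/\alpha$.

**Step 1: the last clock runs fast until $R_{i-1}$.** We show by induction on $R\le R_{i-1}$ that $p_j\ge\alpha^7$ for all $j\le d-2$.

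Assume this for the earlier rounds, and put $\mu=\alpha^{7(d-1)}$. Then $\tau_l\le\tau/\mu$ for every $l$. The earlier rounds also have $y\le b-2\alpha$, so $I\le-2\alpha\tau$. By (12) and $\psi(x)\ge x$,
$$G_{d-1}\ge-\log\big(2K(1+\tau)\big)-1-\tfrac\beta2(1+\tau).$$
Insert these bounds into (11) and use $(d+1)\beta/\mu\le\alpha^2/2$:
$$G_j-\tfrac\beta2(1+\tau_{j+1})\ge\tfrac12\alpha^2\tau-\log\big(2K(1+\tau)\big)-1-\beta .$$
The inequality $\log u\le u-1$, at $u=\alpha^2(1+\tau)/2$, shows that the right side is at least
$$-\log(4K/\alpha^2)-\alpha^2/2-\beta\ \ge\ 3\log\alpha .$$
Now (12) gives $\psi(x_j)\ge6\log\alpha-\log K$. If $x_j\le0$, then $x_j\ge\psi(x_j)-1$, and so $p_j\ge\alpha^6/(2eK)\ge\alpha^7$. If $x_j>0$, then $p_j>1/2$. This completes the induction.

By (4), at round $R_{i-1}$ we obtain
$$\tau\ge\mu\,\tau_0\ge\mu\,\frac{\gamma^2}{6n}\,t_{i-1}\ge\beta\,t_{i-1}\ge\beta^{-2}\ell.\tag{14}$$
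The bound $\tau\ge\beta^{-2}\ell$ persists at all later rounds.

**Step 2: the last decision must recover.** At round $R_{i-1}$, (13) and (14) give
$$\phi(x_{d-1})\le-2\alpha\tau+\beta(1+\tau)\le-\alpha\tau<-3/\alpha .$$
Hence $x_{d-1}<\log\alpha$ at that round. By (6), $x_{d-1}>\log\alpha$ at round $R_i$.

Let $R^\circ\in(R_{i-1},R_i]$ be the first round after $R_{i-1}$ with $x_{d-1}\ge\log\alpha$. One round moves $x_{d-1}$ by at most $1$. So at $R^\circ$,
$$\log\alpha\le x_{d-1}\le1+\log\alpha\le x^0_{d-1}.$$

**Step 3: at recovery, every earlier decision points away from the spine.** Evaluate all quantities at $R^\circ$. By Step 2, (12) and (13),
$$G_{d-1}\le\tfrac\beta2(1+\tau),\qquad I\ge-3/\alpha-\beta(1+\tau).$$
With (11) and (14), this gives
$$G_{d-2}\le4+\beta\tau-\alpha^2\tau\le-\beta\tau .$$
Then (11) yields $G_j\le-\beta\tau_{j+1}$ for every $j\le d-2$. The first part of (12) gives $x_j\le2-\beta\tau_{j+1}/2$. The second part then gives
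$$2K(1+\tau_j)\ge\exp\big(\beta\tau_{j+1}/2-2\big)\qquad(j\le d-2).$$

Suppose $\tau_{j+1}\ge\beta^{-2}\ell'$ with $\ell'\ge1$. The right side is then at least $e^{\ell'}e^{1/(2\beta)-3}\ge4K\beta^{-3}e^{\ell'}$. Hence $\tau_j\ge\beta^{-3}e^{\ell'}$.

Start from (14) and apply this for $j=d-2,\dots,0$. We get $\tau_0\ge\beta^{-3}\exp^{(d-1)}(\ell)$ at round $R^\circ$. Finally, $t_i\ge\tau_0^{R^\circ}$ by (4). □

### B.4 Proof of Theorem 4.3

The value of a seed is $\kappa$ times its probability of choosing $w_1$. This probability starts at most at $1/2$, and its derivative in each logit of a child of the root is at most $1/4$ in absolute value.

A trajectory visits at most one seed, and the score of one softmax decision has $\ell_1$ norm at most $2$. So round $r$ moves these logits by at most $2a_r$ in $\ell_1$ norm, summed over all seeds. At round $R$ we therefore have
$$y_0\le\frac12+\frac1{2N}\sum_{r<R}a_r .$$

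Suppose $R_n<\infty$. By (6), all $R_i$ are finite. Since $y_0>5/8$ at round $R_0$, we have $t_0>N/(4W)\ge\beta^{-3}L$. Applying Lemma B.2 $n$ times gives
$$R_n\ge t_n\ge\beta^{-3}\exp^{((d-1)n)}(L).$$

Thus $R_n>\exp^{((d-1)n)}(L)$ whether or not $R_n$ is finite. Before round $R_n$, we have $V^\star(s_n)-V(s_n)\ge\kappa_n/4$. The start states carry mass at least $1/(3W)$, and they move to $s_n$ with probability at least $1/2$. Hence
$$J^\star-J(\theta^R)\ge\frac{\kappa\gamma^{n+1}}{24\,W}\qquad\text{for all }R<R_n.\tag{15}$$
Taking $W=1$ proves the theorem. □

## C Proofs of the corollaries

**Proof of Corollary 4.4.** For the upper bound, apply Theorem 4.2 with $\rho_{\min}\ge\epsilon$. It gives
$$\log^*\mathsf T(\epsilon)\le(d-1)\frac{\log(1/\epsilon)}{\log(1/\gamma)}+O\big(\log^*(1/\epsilon)\big).$$

For the lower bound, apply Theorem 4.3 with $H=L=1$ and $\kappa=\beta^3$. Choose the largest $n$ such that $\beta^3\gamma^{n+1}/24>\epsilon$. Since $1/\beta$ is polynomial in $n$, we have $n\sim\log(1/\epsilon)/\log(1/\gamma)$. The instance has polylogarithmically many states in $1/\epsilon$, so it is admissible for small $\epsilon$. Hence $\log^*\mathsf T(\epsilon)\ge(d-1)n$. □

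**Proof of Corollary 4.5.** There are finitely many non-flat action trees on $\mathcal A$, say $W$. Build one component for each, with $\kappa=L=1$, $n=\lceil\Gamma\rceil$ and the smallest $N$ that is admissible for all of them.

Since $d,K\le|\mathcal A|$ and $\Gamma\ge2$, the number of states and every $\beta^{-3}$ are at most $\Gamma^C$, where $C$ depends only on $|\mathcal A|$. Whichever tree is used, (15) applies to its own component. Finally $\gamma^{n+1}\ge1/16$, so we may take $c=1/(384W)$. □

**Proof of Corollary 4.6.** Use the instance with $d=K=2$, $n=W=1$, $\kappa=\beta^3$ and $L=1/\lambda$. Let $v,v'$ be the children of a node $w$. Let $p$ be the conditional probability of $v$, and $x$ its log-odds. Differentiating the entropy term gives
$$\frac{\partial J_{\rm b}}{\partial\theta(s,v)}=D(s)\,\pi(w|s)\,p(1-p)\,\big(Q(s,v)-Q(s,v')+e\big),\qquad|e|\le\lambda\,(2\Gamma+|x|).$$
The term $2\Gamma$ bounds the difference of the future entropies. The logits at $\bot$ stay at zero by symmetry, and $D(s)\le1$ at every other state.

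Set $X=\beta^3\kappa_1/(2\lambda)$, and take $\lambda$ small enough that $X\ge2\Gamma$. While all log-odds lie in $[-X,X]$, the projection is inactive and $|e|\le\beta^3\kappa_1$. A local step then changes $x$ by at most $4\eta\kappa\,p(1-p)$, and so changes $e^{|x|}$ by at most $8\eta\kappa$. Since $8\eta\kappa H\le1$, all log-odds remain in $[-X,X]$ for the first $e^X-1$ rounds.

During these rounds, the bounds on the movement of logits used in Appendices B.2 and B.4 still hold. The only change is an additional $3\beta^3\chi$ in the last bound of (9). The final bound in (10) is unaffected. So the proof of Theorem 4.3 applies to these rounds and gives
$$J^\star-J(\theta^R)\ge\kappa\gamma^2/24\qquad\text{for all }R\le\min\big(e^X-1,\;e^{1/\lambda}\big).$$

Since $0\le J_{\rm b}-J\le2\lambda\Gamma$, the regularized gap is at least $\kappa\gamma^2/24-2\lambda\Gamma$. The constants $\beta$ and $\kappa$ depend only on $\gamma$, so a small enough $c$ gives the claim. □
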